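# NEARLY PERFECT CONDENSATION

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Suppose that two people have each organized the same observations into concepts, and that each has done so almost as economically as possible. Must they have found nearly the same concepts? Eisenstat [2] gives this question a mathematical form. A concept is a latent variable attached to a set of observations, which we call its *scope*. A system of concepts is scored, on each set of observations, by the information in the concepts that bear on that set. He shows that two systems with perfect scores can be translated into one another, and he asks how good a score has to be before the system attaining it deserves our interest.

We take agreement between systems as the test, and answer this question up to constant factors, for finitely many variables of finite entropy. Let two systems score within a factor $1+\varepsilon$ of perfect on every set of observations, and let them use $N$ scopes between them. Then agreement is guaranteed when $\varepsilon$ is small compared with
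$$1/\sqrt{\log N},$$
and it can fail completely when $\varepsilon$ is a constant multiple of this quantity.

Agreement means two things. First, all but a small fraction of the information in the two systems can be paired off between concepts of nearby scope. Second, any family of concepts in one system can nearly be recovered from the other system's concepts of nearby or broader scope. Both errors are measured against the total entropy, so individual concepts may be exceptions. When the two systems are compared through local questions, $N$ can be replaced by the number of scopes that overlap any one scope. The bound then does not depend on the size of the world. In the other direction, Reed–Muller codes give two systems whose scores approach perfection, although no scope of one is close to any scope of the other. So no fixed percentage of inefficiency is small enough to secure agreement in all worlds. We do not address when nearly perfect systems exist.

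The closest earlier results have additive errors. Wentworth and Lorell [12] prove approximate translation for a single natural latent. A longer version [3] of Eisenstat's paper treats the concepts above one given scope, with a sum of error terms that grows with the family of observation sets used. Our difficulty is that an excess proportional to the total entropy may be far larger than any one concept, so it cannot be charged to each concept separately. We avoid this with an inequality for submodular functions. It is a nonlinear extension of Shearer's lemma [1], and a relative of Razborov's linear bound on submodular complexity measures [9, 8]. Its proof uses the interpolation method of Slepian [10] and Kahane [4], with a non-Gaussian integration by parts in the spirit of [7]. The counterexample uses the counting of polynomials of middle degree familiar from Smolensky [11].

## 2. Set-up

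We first recall what we need from [2]. Fix random variables $(X_i)_{i\in I}$, with $I$ finite. Write $X_A=(X_i)_{i\in A}$, and assume that $h=H(X_I)$ is positive. Entropies are in bits.

A *latent variable model* is a family $(Y_B)$, indexed by the nonempty subsets of $I$ and defined on an extension of the probability space, such that each $X_i$ is almost everywhere a function of $(Y_B:B\ni i)$. All our latent variables are discrete and have finite entropy. We write $Y_{\mathcal F}=(Y_B)_{B\in\mathcal F}$. The symbols $Y_{\cap A}$ and $Y_{\supsetneq B}$ denote the latent variables whose scopes meet $A$, or strictly contain $B$. The *simple* and *conditioned scores* are
$$\sigma(A)=\sum_{B\cap A\ne\emptyset}H(Y_B),\qquad \chi(A)=\sum_{B\cap A\neq\emptyset}H(Y_B\mid Y_{\supsetneq B}).$$
By the chain rule [2, Proposition 3.2],
$$\sigma(A)\ge\chi(A)\ge H(Y_{\cap A})\ge H(X_A).\tag{2.1}$$

**Definition 2.1.** A latent variable model is *$\varepsilon$-perfect* if $\chi(A)\le(1+\varepsilon)H(X_A)$ for all $A\subseteq I$. It is *simply $\varepsilon$-perfect* if the same holds for $\sigma$.

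Now consider two models $Y$ and $Z$ for the same $X$. We place them on a common probability space by an amalgamation [2, Lemma 3.10]. Any amalgamation will do. Let $\mathcal E$ be the set of scopes $B$ for which $Y_B$ or $Z_B$ has positive entropy, let $N=|\mathcal E|$, and let $\mathcal E_A=\{B\in\mathcal E:B\cap A\ne\emptyset\}$. The two models give the scope $B$ the *weights*
$$\mu(B)=H(Y_B\mid Y_{\supsetneq B}),\qquad \nu(B)=H(Z_B\mid Z_{\supsetneq B}).$$
We regard these as measures on $\mathcal E$, so the conditioned scores at $A$ are $\mu(\mathcal E_A)$ and $\nu(\mathcal E_A)$.

We next need to say when two scopes are close. Think of a set $A$ as a question about $X_A$. Two scopes should be close if nearly the same questions call on them.

**Definition 2.2.** A *system of questions* assigns a number $q(A)\ge0$ to each $A\subseteq I$, in such a way that the *breadth*
$$s(B)=\sum_{A\cap B\ne\emptyset}q(A)$$
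is at most $1$ for every $B\in\mathcal E$. The *distance* $d(B,C)$ is the sum of $q(A)$ over those $A$ that meet exactly one of $B$ and $C$. Two scopes are *neighbors* if some $A$ with $q(A)>0$ meets both. We say that the *overlap is at most $D$*, where $D\ge1$, if each scope in $\mathcal E$ has at most $D$ neighbors in $\mathcal E$, counting itself.

Every probability distribution on subsets of $I$ is a system of questions, and we can always take $D=N$. For another example, suppose all scopes have at most $t$ elements, and put weight $1/t$ on each singleton. Then $s(B)=|B|/t$ and $d(B,C)=|B\triangle C|/t$, and two scopes are neighbors just when they intersect.

Our first measure of disagreement concerns where the models put their information.

**Definition 2.3.** A *matching* is a measure $\pi$ on $\mathcal E\times\mathcal E$ whose marginals are at most $\mu$ and $\nu$. Its total mass is written $|\pi|$. It is a *$\delta$-matching* if it is supported on pairs at distance less than $\delta$. The *unmatched weight* $\gamma(\delta)$ is the minimum of
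$$\mu(\mathcal E)+\nu(\mathcal E)-2|\pi|$$
over all $\delta$-matchings.

The second concerns what that information is. Even in a perfect model, we can recode a concept using concepts of larger scope. A translation must therefore be allowed to consult broader concepts.

**Definition 2.4.** For $\mathcal F\subseteq\mathcal E$, let $\mathcal F^\delta$ be the set of scopes in $\mathcal E$ at distance less than $\delta$ from some member of $\mathcal F$. For real $r$, put
$$\mathcal F_r=\{B\in\mathcal F:s(B)=r\},\qquad\mathcal T_r=\{B\in\mathcal E:s(B)>r\}.$$
The *translation cost* is
$$\tau(\delta)=\max_{\mathcal F\subseteq\mathcal E}\ \sum_r H\big(Y_{\mathcal F_r}\mid Y_{\mathcal F\cap\mathcal T_r},\,Z_{\mathcal T_r},\,Z_{\mathcal F^\delta}\big),\tag{2.2}$$
where $r$ runs over the finitely many values of $s$.

So the translator produces $Y_{\mathcal F}$ in order of decreasing breadth, and at each step may consult the $Z$ concepts that are near $\mathcal F$ or strictly broader. The sum is the information that is still missing. If all scopes have the same breadth, it is simply $H(Y_{\mathcal F}\mid Z_{\mathcal F^\delta})$. Note that we allow all broader concepts, whereas the exact result [2, Theorem 3.11] needs only those whose scopes contain the given one.

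## 3. Rival condensations

We begin with what can go wrong. We will describe a world with many equally good concepts, about half of which suffice to explain everything. Two models can then choose opposite halves.

**Example 3.1.** Let $m=2r+3$ with $r\ge0$. Choose nonzero linear forms $\ell_1,\dots,\ell_{8m}$ on $\mathbb F_2^m$ such that each nonzero vector is sent to $1$ by at least $2m$ of them. Such forms exist. For uniformly random forms, Hoeffding's inequality bounds the probability of failure by $2^me^{-m}<1$, and any zero form can afterwards be replaced by a nonzero one.

Let $p:\mathbb F_2^m\to\mathbb F_2$ be a uniformly random polynomial function of degree at most $r$. Let $W$ be an independent discrete variable of any chosen entropy $a\ge0$. The main case is $a=0$. Put $I=\{1,\dots,8m\}\times\mathbb F_2$, and
$$X_{(j,b)}=\big(p|_{\{\ell_j=b\}},\,W\big).$$
To each point $u\in\mathbb F_2^m$ we attach the scope $B_u=\{(j,\ell_j(u)):1\le j\le8m\}$. These scopes are distinct. Let $U$ be the set of points of Hamming weight at most $r+1$, and let $V$ be its complement. Then $V=U+(1,\dots,1)$. Define
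$$Y_{B_u}=p(u)\quad(u\in U),\qquad Z_{B_v}=p(v)\quad(v\in V),\qquad Y_I=Z_I=W,$$
and let all other latent variables be constant.

**Theorem 3.2.** *Let $m\ge3$ be odd and $0<\varepsilon\le8/\sqrt m$. For a suitable $a$, the families $Y$ and $Z$ of Example 3.1 are simply $\varepsilon$-perfect latent variable models, with $|I|=16m$ and $N\le2^m+1$. If $q$ is the uniform distribution on singletons, then*
$$\gamma(1/4)\ge\frac{\varepsilon\sqrt m}{8}\,h,\qquad\tau(1/4)\ge\frac{\varepsilon\sqrt m}{8}\,h.\tag{3.1}$$
*When $\varepsilon=8/\sqrt m$, we have $a=0$, and the only $1/4$-matching is zero.*

*Proof.* By Möbius inversion, every function on $U$ extends uniquely to a polynomial function of degree at most $r+1$. By translation, the same holds for $V$.

The product of $p$ with the indicator of $\{\ell_j=b\}$ has degree at most $r+1$, so it is determined by its values on $U$. These values are $p(u)$ when $(j,b)\in B_u$, and zero otherwise. Thus $X_{(j,b)}$ is a function of the $Y_B$ with $(j,b)\in B$, and $Y$ is a latent variable model.

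Let $A$ be nonempty, and put $U_A=\{u\in U:B_u\cap A\ne\emptyset\}$. Each $p(u)$ is a fair bit, so $\sigma(A)=|U_A|+a$. The vector $p|_U$ is uniform on a subspace of $\mathbb F_2^U$ of codimension $\binom m{r+1}$. Hence $H(p|_{U_A})\ge|U_A|-\binom m{r+1}$. Since $X_A$ determines $p|_{U_A}$ and $W$,
$$\sigma(A)-H(X_A)\le\binom m{r+1}\le\frac{2^m}{\sqrt m}.$$
On the other hand, the restriction of $p$ to a hyperplane has entropy
$$\sum_{k\le r}\binom{2r+2}{k}=\frac12\left(2^{m-1}-\binom{2r+2}{r+1}\right)\ge2^{m-3}.$$
So $H(X_A)\ge2^{m-3}+a$. Choose $a\ge0$ such that
$$\varepsilon=\frac{2^m}{\sqrt m\,(2^{m-3}+a)}.$$
Then $Y$ is simply $\varepsilon$-perfect. The same arguments apply to $Z$.

Each $B_u$ has breadth $1/2$ and is at distance $1/2$ from $I$. By the choice of the forms, $d(B_u,B_v)\ge1/4$ whenever $u\ne v$. A $1/4$-matching can therefore use only the pair $(I,I)$, which gives $\gamma(1/4)=2^m\ge H(p)$. For $\mathcal F=\{B_u:u\in U\}$ we have $\mathcal F^{1/4}=\mathcal F$, and the sum in (2.2) is $H(p|_U\mid W)=H(p)$. Finally,
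$$\frac{H(p)}h=\frac{H(p)}{H(p)+a}\ge\frac{2^{m-3}}{2^{m-3}+a}=\frac{\varepsilon\sqrt m}8.\qquad\square$$

Consider the case $a=0$. Every concept is a single bit, and can be read exactly from each observation in its scope, just as in a perfect condensation [2, Corollary 3.6]. Yet any fewer than $2^{r+1}$ of the concepts, drawn from both models together, are jointly independent. This is because the dual of the Reed–Muller code of degree $r$ has minimum distance $2^{r+1}$ [6, Chapter 13].

## 4. An inequality for submodular functions

We want to show that this example is essentially the worst one. The scores give us information about the families $\mathcal E_A$, while we want conclusions about arbitrary families $\mathcal F$. This section provides the passage between them, without reference to entropy.

Let $E$ be a finite set, and let $\kappa:2^E\to[0,\infty)$ satisfy $\kappa(\emptyset)=0$ and be *submodular*:
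$$\kappa(S\cup S')+\kappa(S\cap S')\le\kappa(S)+\kappa(S').$$
Fix numbers $b_e$ such that $|\kappa(S\cup\{e\})-\kappa(S)|\le b_e$ for all $S$. The *Lovász extension* of $\kappa$ to $g\in\mathbb R^E$ is
$$K(g)=\int_0^\infty\kappa(\{g>r\})\,dr+\int_{-\infty}^0\big(\kappa(\{g>r\})-\kappa(E)\big)\,dr.$$
Lovász's theorem [5] says that $K$ is convex. Directly from the formula, $K$ is positively homogeneous, is $b_e$-Lipschitz in coordinate $e$, and satisfies $K(1_S)=\kappa(S)$ and
$$K(g+c1_E)=K(g)+c\kappa(E),\qquad K(g\vee g')+K(g\wedge g')\le K(g)+K(g').\tag{4.1}$$

A set *separates* two elements if it contains exactly one of them. The idea is to give some sets $R_i$ random positive coefficients. If these sets amply separate $U$ from its complement, then we can trade the randomness of their coefficients for a random multiple of $1_U$, at almost no cost in $K$. The coefficients have to be positive because we will have no useful bound on $\kappa$ at the complements of the $R_i$.

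**Lemma 4.1.** *Let $E=U\sqcup V$, let $R_1,\dots,R_k\subseteq E$, and let $L>0$. Let $\xi_1,\dots,\xi_k$ be exponential variables of mean $1$ and $\zeta$ a standard normal variable, all independent. Suppose $T\subseteq E$ is a measurable function of $\xi$ such that*
$$\sum_{i:\,R_i\text{ separates }u,v}\xi_i\ge L\qquad\text{for all }u\in U\setminus T,\ v\in V\setminus T.\tag{4.2}$$
*Then*
$$\mathbb E\,K\Big(\sum_i1_{R_i}+\sqrt L\,\zeta1_U\Big)\le\sum_i\kappa(R_i)+\sqrt{2L/\pi}\ \mathbb E\sum_{e\in T}b_e.$$

*Proof.* Let $F$ be the convolution of $K$ with a centered Gaussian density of covariance $\rho^2\mathrm{Id}$. Then $F$ is smooth, has bounded second derivatives, satisfies $|\partial_eF|\le b_e$, and obeys (4.1). As $\rho\to0$, it tends uniformly to $K$.

The second part of (4.1) shows that $J_{uv}=-\partial_u\partial_vF$ is nonnegative for $u\ne v$. The first part shows that the rows of the Hessian sum to zero. So, as a bilinear form,
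$$F''[x,y]=\sum_{\{u,v\}}J_{uv}(x_u-x_v)(y_u-y_v).\tag{4.3}$$

For $0\le t\le1$, put
$$g_t=\sum_i\big(1+\sqrt{1-t}\,(\xi_i-1)\big)1_{R_i}+\sqrt{Lt}\,\zeta1_U,\qquad\Phi(t)=\mathbb EF(g_t).$$
The function $\Phi$ is continuous on $[0,1]$ and differentiable on $(0,1)$. For smooth bounded $f$ with bounded derivative, integration by parts gives
$$\mathbb E[\zeta f(\zeta)]=\mathbb Ef'(\zeta),\qquad\mathbb E[(\xi_i-1)f(\xi_i)]=\mathbb E[\xi_if'(\xi_i)].$$
Differentiating $\Phi$ and applying these identities, with all derivatives of $F$ taken at $g_t$, we get
$$\Phi'(t)=\frac12\,\mathbb E\Big[L\,F''[1_U,1_U]-\sum_i\xi_iF''[1_{R_i},1_{R_i}]\Big].$$

Expand the bracket using (4.3). By (4.2), the coefficient of $J_{uv}$ is nonpositive unless $U$ separates $u,v$ and one of them lies in $T$. In that case it is at most $L$. Hence, with $x=1_{T\cap U}-1_{T\cap V}$, the bracket is at most
$$L\sum_{u\in U,\,v\in V}J_{uv}\big(1_T(u)+1_T(v)\big)=L\,F''[x,1_U].$$
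The vector $x$ does not depend on $\zeta$. We can therefore hold $\xi$ fixed and reverse the Gaussian integration by parts:
$$\Phi'(t)\le\frac{\sqrt L}{2\sqrt t}\,\mathbb E\big[\zeta\,\langle\nabla F(g_t),x\rangle\big]\le\frac{\sqrt L}{2\sqrt t}\sqrt{\frac2\pi}\ \mathbb E\sum_{e\in T}b_e.$$
Integrate over $t$ and let $\rho\to0$. It remains to note that $\mathbb EK(\sum_i\xi_i1_{R_i})\le\sum_i\kappa(R_i)$, by convexity and homogeneity. $\square$

Now give each $R\subseteq E$ a weight $q(R)\ge0$. As in Definition 2.2, let $s(e)$ be the total weight of the sets containing $e$, and $d(e,e')$ the total weight of those separating $e$ and $e'$. Call two elements neighbors if some set of positive weight contains both. Put $\lambda=\sum_Rq(R)\kappa(R)$. Convexity and homogeneity give
$$K(s)\le\lambda,\tag{4.4}$$
which is a form of Shearer's lemma. The next proposition lets us perturb $s$ by the indicator of any well-separated set, however complicated.

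**Proposition 4.2.** *Let $E=U\sqcup V$, with $d(u,v)\ge\delta>0$ for all $u\in U$ and $v\in V$. Suppose each element has at most $D$ neighbors, counting itself. Let $L>0$ and $w=\delta/\sqrt{32\pi L}$. Then*
$$K(s+w1_U)\le2\lambda+w\,\kappa(E)+2wDe^{-L}\sum_{u\in E:\,s(u)>0}b_u.$$

*Proof.* Put $\alpha=\delta/(8L)$, so that $w=\alpha\sqrt{2L/\pi}$. By adding weight to the empty set, we may assume that $q$ has total mass $k\alpha$ for a positive integer $k$. Draw $R_1,\dots,R_k$ independently from $q/(k\alpha)$, and take $\xi$ and $\zeta$ as in Lemma 4.1, independently of these.

Call a collection $\mathcal A$ of subsets of $E$ *undersampled* if $q(\mathcal A)\ge\delta/2$ but $\sum_{i:R_i\in\mathcal A}\xi_i<L$. Since $\mathbb Ee^{-\xi_i}=1/2$, Markov's inequality shows that a given $\mathcal A$ with $q(\mathcal A)\ge\delta/2$ is undersampled with probability at most
$$e^L\Big(1-\frac{q(\mathcal A)}{2k\alpha}\Big)^k\le e^{L-\delta/(4\alpha)}=e^{-L}.$$

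Put an element $u$ in $T$ if the collection of sets containing $u$ is undersampled, or if the collection of sets separating $u$ from some neighbor $v\neq u$ is undersampled. An element with $s(u)=0$ is never in $T$. Any other element is in $T$ with probability at most $De^{-L}$.

We check (4.2). Let $u\in U\setminus T$ and $v\in V\setminus T$. If they are neighbors, then (4.2) follows from $d(u,v)\ge\delta$. If they are not, then $s(u)+s(v)=d(u,v)\ge\delta$, so one of them has $s\ge\delta/2$. The sampled sets containing that element have total coefficient at least $L$, and each of them separates $u$ and $v$.

Apply Lemma 4.1, average over the $R_i$, and multiply by $\alpha$. This gives
$$\mathbb E\,K\Big(\alpha\sum_i1_{R_i}+\alpha\sqrt L\,\zeta1_U\Big)\le\lambda+wDe^{-L}\sum_{s(u)>0}b_u.$$
Given the sign of $\zeta$, the argument of $K$ has mean $s\pm w1_U$. By Jensen's inequality, the left side is at least $\frac12K(s+w1_U)+\frac12K(s-w1_U)$. Finally, $K$ is nonnegative on nonnegative vectors, so
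$$K(s-w1_U)=K(s+w1_V)-w\kappa(E)\ge-w\kappa(E).\qquad\square$$

## 5. Agreement

We return to the setting of Section 2. Let $Y$ and $Z$ be $\varepsilon$-perfect, with $0<\varepsilon\le1$, and fix a system of questions with overlap at most $D$. By (2.1), both $\mu(\mathcal E)$ and $\nu(\mathcal E)$ lie between $h$ and $(1+\varepsilon)h$.

We want a single submodular function that controls both kinds of disagreement. Order $\mathcal E$ linearly so that every scope precedes its proper subsets, and let
$$\mu^\circ(B)=H(Y_B\mid Y_C:C\text{ precedes }B).$$
Then $\mu^\circ\le\mu$, and the chain rule gives $\mu^\circ(\mathcal G)\le H(Y_{\mathcal G})$ for every $\mathcal G\subseteq\mathcal E$. Since $\mu^\circ(\mathcal E)=H(Y_{\mathcal E})\ge h$, we have
$$(\mu-\mu^\circ)(\mathcal E)\le\varepsilon h.\tag{5.1}$$
Define $\nu^\circ$ from $Z$ in the same way, and set
$$\kappa(\mathcal G)=2H(Y_{\mathcal G},Z_{\mathcal G})-\mu^\circ(\mathcal G)-\nu^\circ(\mathcal G).$$

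**Lemma 5.1.** *The function $\kappa$ is submodular, vanishes at $\emptyset$, and has the following properties.*

(1) *For every $\mathcal G$, both $H(Y_{\mathcal G}\mid Z_{\mathcal G})$ and $|\mu^\circ(\mathcal G)-\nu^\circ(\mathcal G)|$ are at most $\kappa(\mathcal G)$.*

(2) *We have $\sum_Aq(A)\kappa(\mathcal E_A)\le4\varepsilon h$ and $\kappa(\mathcal E)\le4\varepsilon h$.*

(3) *Adding a scope $B$ changes $\kappa$ by at most $b_B=2H(Y_B)+2H(Z_B)$, and $\sum_{s(B)>0}b_B\le8Dh$.*

*Proof.* Joint entropy is submodular, and the terms we subtract are additive. For (1), note that $\kappa(\mathcal G)$ is the sum of the two nonnegative numbers $H(Y_{\mathcal G},Z_{\mathcal G})-\mu^\circ(\mathcal G)$ and $H(Y_{\mathcal G},Z_{\mathcal G})-\nu^\circ(\mathcal G)$. It is thus at least the absolute value of their difference. Also, the second number is at least $H(Y_{\mathcal G}\mid Z_{\mathcal G})$.

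For (2), put $\Delta_Y(A)=\mu(\mathcal E_A)-H(X_A)$, and define $\Delta_Z(A)$ likewise. Each of $Y_{\cap A}$ and $Z_{\cap A}$ determines $X_A$, so
$$H(Y_{\cap A},Z_{\cap A})\le H(Y_{\cap A})+H(Z_{\cap A})-H(X_A)\le\mu(\mathcal E_A)+\nu(\mathcal E_A)-H(X_A).$$
Therefore
$$\kappa(\mathcal E_A)\le\Delta_Y(A)+\Delta_Z(A)+(\mu-\mu^\circ)(\mathcal E_A)+(\nu-\nu^\circ)(\mathcal E_A).\tag{5.2}$$
For any nonnegative measure $\eta$ on $\mathcal E$, we have $\sum_Aq(A)\eta(\mathcal E_A)=\sum_B\eta(B)s(B)\le\eta(\mathcal E)$. By hypothesis, $\Delta_Y(A)\le\frac\varepsilon{1+\varepsilon}\mu(\mathcal E_A)$, and similarly for $Z$. Together with (5.1), this shows that each of the four terms in (5.2) has $q$-weighted sum at most $\varepsilon h$. The bound on $\kappa(\mathcal E)$ is the case in which $q$ is a unit mass at $I$.

The first assertion of (3) follows from the definition of $\kappa$. For the second, the chain rule gives $H(Y_B)\le\sum_{C\supseteq B}\mu(C)$. If $s(B)>0$ and $C\supseteq B$, then $B$ is a neighbor of $C$. Hence $\sum_{s(B)>0}H(Y_B)\le D\mu(\mathcal E)\le2Dh$, and the same holds for $Z$. $\square$

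We can now compare the models. We will sort the scopes into thin layers by breadth. Proposition 4.2 lets us raise a chosen family by one layer, which isolates it from the distant scopes of the same breadth.

**Theorem 5.2.** *Let $Y$ and $Z$ be $\varepsilon$-perfect latent variable models for a finite family of random variables with joint entropy $0<h<\infty$, where $0<\varepsilon\le1$. Take any amalgamation and any system of questions with overlap at most $D$, and put*
$$\theta=\varepsilon\sqrt{\ln(4D/\varepsilon)}.$$
*Then, for every $0<\delta\le1$,*
$$\tau(\delta)\le\frac{300\,\theta}\delta\,h,\qquad\gamma(\delta)\le\frac{600\,\theta}\delta\,h.$$

*Proof.* Fix $\mathcal F\subseteq\mathcal E$. Put $L=2\ln(4D/\varepsilon)$ and $w=\delta/\sqrt{32\pi L}$.

First we remove the scopes that lie near $\mathcal F$ but outside it. Let $U=\mathcal F$, $V=\mathcal E\setminus\mathcal F^\delta$, and $E=U\cup V$. For $\mathcal G\subseteq E$, define
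$$\kappa'(\mathcal G)=\min_{\mathcal W\subseteq\mathcal F^\delta\setminus\mathcal F}\kappa(\mathcal G\cup\mathcal W).$$
This function is submodular, as we see by taking the union and intersection of two minimizers. It is nonnegative, vanishes at $\emptyset$, and has increments bounded by the same numbers $b_B$. Also, $\kappa'(\mathcal G\cap E)\le\kappa(\mathcal G)$ for every $\mathcal G\subseteq\mathcal E$.

Apply Proposition 4.2 to $\kappa'$, letting each $A$ contribute weight $q(A)$ to the set $\mathcal E_A\cap E$. By Lemma 5.1, and since $16D^2e^{-L}=\varepsilon^2\le\varepsilon$, we get
$$\int_0^\infty\kappa'\big(\{B\in E:s(B)+w1_U(B)>r\}\big)\,dr\le8\varepsilon h+5w\varepsilon h.\tag{5.3}$$
For each $r\ge0$, let $\mathcal G_r\subseteq\mathcal E$ be the level set in (5.3) together with a minimizing $\mathcal W$, making one choice for each level set. Thus the integrand is $\kappa(\mathcal G_r)$.

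Next we confine $\mathcal G_r$ to one layer. Put
$$\mathcal N_r=\{B\in\mathcal E:r-w<s(B)\le r\},\qquad\mathcal S_r=(\mathcal G_r\cup\mathcal T_r)\cap\mathcal T_{r-w}.$$
Within $\mathcal N_r$, the family $\mathcal G_r$ contains all of $U$ and none of $V$. Hence $\mathcal T_r\subseteq\mathcal S_r$, and
$$\mathcal F\cap\mathcal N_r\ \subseteq\ \mathcal S_r\setminus\mathcal T_r\ \subseteq\ \mathcal F^\delta\cap\mathcal N_r.\tag{5.4}$$
Since $\kappa$ is nonnegative and submodular, $\kappa(\mathcal S_r)\le\kappa(\mathcal G_r)+\kappa(\mathcal T_r)+\kappa(\mathcal T_{r-w})$. By (4.4) and Lemma 5.1(2),
$$\int_0^\infty\kappa(\mathcal T_r)\,dr\le4\varepsilon h,\qquad\int_0^\infty\kappa(\mathcal T_{r-w})\,dr\le4\varepsilon h+4w\varepsilon h.$$
Combining these with (5.3),
$$\int_0^\infty\big(\kappa(\mathcal S_r)+\kappa(\mathcal T_r)\big)\,dr\le20\varepsilon h+9w\varepsilon h.$$
So there is an offset $r_0\in[0,w)$ such that, with $r_j=r_0+jw$,
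$$\Theta:=\sum_{j\ge0}\big(\kappa(\mathcal S_{r_j})+\kappa(\mathcal T_{r_j})\big)\le\frac{20\varepsilon h}w+9\varepsilon h\le\frac{293\,\theta h}\delta.\tag{5.5}$$
Here we used $20\sqrt{64\pi}<284$ and $\varepsilon\le\theta/\delta$. The layers $\mathcal N_{r_j}$, for $j\geq 0$, partition $\mathcal E$.

We now bound the translation cost. If $r_j-w<r\le r_j$, then (5.4) gives $\mathcal S_{r_j}\subseteq\mathcal T_r\cup\mathcal F^\delta$. By the chain rule, the terms of (2.2) with $r$ in this interval therefore sum to at most
$$H\big(Y_{\mathcal F\cap\mathcal N_{r_j}}\mid Z_{\mathcal S_{r_j}}\big)\le H\big(Y_{\mathcal S_{r_j}}\mid Z_{\mathcal S_{r_j}}\big)\le\kappa(\mathcal S_{r_j}).$$
Since $\mathcal F$ was arbitrary, (5.5) proves the bound on $\tau(\delta)$.

For the unmatched weight, (5.4) and Lemma 5.1(1) give
$$\mu^\circ(\mathcal F\cap\mathcal N_r)-\nu^\circ(\mathcal F^\delta\cap\mathcal N_r)\le(\mu^\circ-\nu^\circ)(\mathcal S_r\setminus\mathcal T_r)\le\kappa(\mathcal S_r)+\kappa(\mathcal T_r).$$
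Summing over the layers and using (5.1) and $\nu^\circ\le\nu$, we find that
$$\mu(\mathcal F)-\nu(\mathcal F^\delta)\le\Theta+\varepsilon h\le294\,\theta h/\delta.$$
By the max-flow min-cut theorem, the greatest mass of a $\delta$-matching is
$$\min_{\mathcal F}\big(\mu(\mathcal E\setminus\mathcal F)+\nu(\mathcal F^\delta)\big)\ge\mu(\mathcal E)-294\,\theta h/\delta.$$
As $\nu(\mathcal E)-\mu(\mathcal E)\le\varepsilon h$, it follows that $\gamma(\delta)\le589\,\theta h/\delta$. $\square$

Suppose that the scopes within each model are at distance at least $2\delta$ from one another. Then each concept has at most one counterpart at distance less than $\delta$, so the matching pairs concepts one to one.

So far the matching depends on the system of questions. At some cost in the error, one matching serves for all questions at once.

**Corollary 5.3.** *Under the hypotheses of Theorem 5.2, with $D=N$, there is a matching $\pi$ such that, for every $A\subseteq I$,*
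$$\pi\{(B,C):A\text{ meets exactly one of }B,C\}+\mu(\mathcal E)+\nu(\mathcal E)-2|\pi|\le70\sqrt\theta\,h.\tag{5.6}$$

*Proof.* The matchings form a compact convex set, and the left side of (5.6) is affine in $\pi$. By the minimax theorem, it suffices to find, for each probability distribution $q$, a matching that satisfies (5.6) on average over $A\sim q$. Let $\delta=\sqrt{300\,\theta}$. If $\delta\le1$, an optimal $\delta$-matching gives an average of at most $2\delta h+600\,\theta h/\delta=4\delta h$. If $\delta>1$, the zero matching gives at most $4h\le4\delta h$. Finally, $4\sqrt{300}<70$. $\square$

This matching also respects scopes that are very small relative to $I$. For an integer $t\ge1$, let $A$ contain each index independently with probability $1/(2t)$. If $t\le|B\cup C|<2t$, then $A\cap(B\cup C)$ is a single element of $B\triangle C$ with probability at least $|B\triangle C|/(2et)$. So (5.6) gives
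$$\sum_{t\le|B\cup C|<2t}\pi(B,C)\,\frac{|B\triangle C|}{|B\cup C|}\le400\sqrt\theta\,h.$$

Finally, we put the two directions together. Let $\Gamma(N,\varepsilon)$ be the supremum of $\gamma(1/4)/h$ over all pairs of $\varepsilon$-perfect models as in Section 2 with at most $N$ scopes between them, all amalgamations, and all systems of questions.

**Theorem 5.4.** *There are absolute constants $c,C>0$ such that, for $N\ge9$ and $1/N\le\varepsilon\le1$,*
$$c\min\big\{1,\ \varepsilon\sqrt{\ln N}\big\}\ \le\ \Gamma(N,\varepsilon)\ \le\ C\min\big\{1,\ \varepsilon\sqrt{\ln N}\big\}.$$
*For any sequence $\varepsilon_N\in(0,1]$, we have $\Gamma(N,\varepsilon_N)\to0$ if and only if $\varepsilon_N\sqrt{\ln N}\to0$. These statements also hold with $\tau$ in place of $\gamma$, and with simply $\varepsilon$-perfect models in place of $\varepsilon$-perfect ones.*

*Proof.* We always have $\gamma\le4h$ and $\tau\le H(Y_{\mathcal E})\le2h$. In the stated range, $\ln(4N/\varepsilon)\le3\ln N$, so Theorem 5.2 gives the upper bound.

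For the lower bound, let $m$ be the largest odd integer with $2^m+1\le N$. Then $m\ge3$ and $m\ge\frac35\log_2N$. Apply Theorem 3.2 with $\min\{\varepsilon,8/\sqrt m\}$ in place of $\varepsilon$. This proves the lower bound for every $\varepsilon\in(0,1]$, using simply $\varepsilon$-perfect models.

The statement about sequences follows from these bounds and the fact that $\Gamma$ is nondecreasing in $\varepsilon$. $\square$

The threshold can also be expressed in terms of the number $n=|I|$ of observations. We always have $N<2^n$, and Example 3.1 has $n=16m$. So agreement is guaranteed when $\varepsilon\sqrt n\to0$, and it can fail completely at $\varepsilon=32/\sqrt n$.
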